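\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Regularization reduces the cost of diffusion sampling\\ to the square root of the network scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

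\begin{document}
\maketitle

\begin{abstract}
Taheri and Lederer bound the Kullback--Leibler error of diffusion models with $\ell_1$-regularized score networks. For networks of scale $\kappa$ and a target error $\delta$, their bound calls for about $\kappa^2/\delta$ sampling steps and $\kappa^4/\delta^2$ training samples, and it contains an uncontrolled remainder. We modify their estimator and sampler and show that $\sqrt\kappa$ steps and $\kappa^2/\delta^2$ samples suffice, up to logarithmic factors. The guarantee is an oracle inequality without that remainder. It requires neither sparsity nor higher derivatives of the true scores, and the dimension enters only logarithmically. The sample size is minimax optimal up to logarithms, and the square root in the underlying sampling theorem cannot be improved.
\end{abstract}

\section{Introduction}

A diffusion model learns to undo the gradual corruption of data by Gaussian noise \cite{SE,HJA}. Using such a model has two costs:
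\begin{enumerate}
\item the number $n$ of training samples needed to fit the score network;
\item the number of network evaluations needed to generate one new sample.
\end{enumerate}
Without structure, both costs grow with the dimension $d$. The second cost is now well understood. About $\sqrt d$ evaluations are necessary and sufficient when the scores are very accurate, but about $d$ are necessary if the sampler must not amplify the score error \cite{XP,WZ,CCCLWZ}. The latter regime is the relevant one for statistics, because any amplification has to be paid for with more data.

Taheri and Lederer \cite{TL} propose to escape the dimension through $\ell_1$-regularization. They write the score network as $\kappa s_\Theta$, with $\Theta$ in an $\ell_1$-ball, and penalize the scale $\kappa$. They assume that the scores are nearly $s$-sparse and that the moments of all derivatives of the log densities are at most $B$. If a network of scale $\kappa^*$ with $p$ parameters fits the scores, their main theorem gives
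\begin{equation}\label{eq:TL}
\KL(Q_0\|\widehat P_0)\lesssim\frac{(sB)^2}{T}+C_x\max\{(sB)^2,(\kappa^*)^2\}\sqrt{\frac{\log(nTp)}{n}}+\Delta_T
\end{equation}
after $T$ steps \cite[Theorem~3.1 and Corollary~3.2]{TL}. Here $Q_0$ is the target, $\widehat P_0$ is the law of the output, and $C_x$ depends on the target. The remainder $\Delta_T$ is not bounded in \cite{TL}, and the analysis there takes $\kappa^*\approx sB$. We ask how small the two costs can be made for such networks.

\paragraph{Contribution}
Our results are the following; $\widetilde O$ hides logarithmic factors.
\begin{itemize}
\item We prove an oracle inequality that lowers the number of steps for error $\delta$ from $(\kappa^*)^2/\delta$ to $\widetilde O(\sqrt{\kappa^*})$ and amplifies the score error only by a constant (Theorem~\ref{thm:main}). The quantities $B$ and $\Delta_T$ and the sparsity assumption disappear.
\item The same inequality lowers the sample size from $(\kappa^*)^4/\delta^2$ to $\widetilde O((\kappa^*)^2/\delta^2)$, for an estimator that uses only the data (Remark~\ref{rem:sc}).
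\item The sampling bound holds for every regularizing norm (Theorem~\ref{thm:samp}). Its square root and the statistical rate are both optimal up to logarithms (Proposition~\ref{prop:low}).
\end{itemize}

\paragraph{Paper outline}
Section~\ref{sec:pre} fixes the setting and the sampler. Section~\ref{sec:main} defines the estimator and states the guarantees, and Section~\ref{sec:tech} collects the three lemmas behind them. Section~\ref{sec:rel} compares with the literature, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Preliminaries on score matching and the discrete-time diffusion process}\label{sec:pre}

\paragraph{Notations}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ for the $\ell_1$- and sup-norms, and $\norm{\cdot}_0$ for the number of nonzero entries. The vector $[z]_\lambda$ is $z$ with each entry clipped to $[-\lambda,\lambda]$, and $z_+$ is the entrywise positive part. We set $\gamma:=\N(0,I_d)$, and $Z$ always has law $\gamma$. The letters $c,C$ denote positive universal constants that may change from line to line.

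\subsection{Score matching}
The data $x^1,\dots,x^n$ are independent copies of $X_0\sim Q_0$. As in \cite{CDG}, we work with the \emph{relative score} of a density $q$, namely $u(x):=\nabla\log q(x)+x$. It vanishes for $\gamma$. The plain score is never sparse, so this centering is needed; see Appendix~\ref{app:center}.

Let $X=\sqrt a\,X_0+\sqrt{1-a}\,Z$ with $a\in(0,1)$ and $Z$ independent of $X_0$. By Tweedie's formula, the relative score of $X$ satisfies
\begin{equation}\label{eq:tw}
u(X)=\E\bigl[X-Z/\sqrt{1-a}\,\big|\,X\bigr].
\end{equation}
Denoising score matching \cite{Vin} estimates $u$ by the corresponding least-squares regression.

\subsection{Discrete-time diffusion process}
Fix integers $\ell\ge1$ and $T\ge2\ell+1$, and put $h:=2\ell/(T-1)\le\min\{1,4\ell/T\}$. With $\ab_0:=1$, define for $t\in\{1,\dots,T\}$
\[
\ab_t:=\frac1{1+e^{h(t-1)-\ell}},\qquad\sigma_t^2:=1-\ab_t,\qquad\alpha_t:=\frac{\ab_t}{\ab_{t-1}},\qquad\beta_t:=1-\alpha_t .
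\]
Direct calculation gives $\beta_1\le e^{-\ell}$, $\ab_T\le e^{-\ell}$, and
\begin{equation}\label{eq:step}
\beta_t\le\beta_t/\alpha_t=(e^h-1)\sigma_{t-1}^2\le2h\sigma_{t-1}^2\le2h\sigma_t^2\qquad(t\ge2).
\end{equation}
The forward process is $X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{\beta_t}Z_t$ with independent $Z_t\sim\gamma$. Its marginals $Q_t$ have densities $q_t$ and relative scores $u_t$. A \emph{field} is a measurable map $v:\R^d\times\{1,\dots,T\}\to\R^d$, and its score error is
\[
\Err(v):=h\sum_{t=1}^T\sigma_t^2\,\E\norm{v(X_t,t)-u_t(X_t)}^2 .
\]

\paragraph{Reverse process}
Let $\Pi$ be the projection onto the centered Euclidean ball of radius $R:=1/(10\sqrt\ell)$. Given a field $v$, we sample as follows.
\begin{enumerate}
\item Draw $x\sim\gamma$.
\item For $t=T,\dots,2$, set $m:=v(x,t)/\sqrt{\alpha_t}$ and define
\begin{equation}\label{eq:g}
y(z):=\sqrt{\alpha_t}\,x+\beta_tm+\sqrt{\beta_t}\,z,\qquad g(z):=\Pi\Bigl(\sqrt{\beta_t}\bigl(v(y(z),t-1)-m\bigr)\Bigr).
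\end{equation}
Draw $z$ by the correction step below, and replace $x$ by $y(z)$.
\item Output $\sqrt{\alpha_1}\,x+\sqrt{\beta_1}\,z$ with a fresh $z\sim\gamma$.
\end{enumerate}

\paragraph{Correction step}
Draw $z\sim\gamma$, run the routine $\Psi(z)$ twice independently, and accept $z$ with probability $9/16$ times the product of the two results. Repeat until acceptance. The routine $\Psi(z)$ returns $1$ with probability $1/2$. Otherwise, it draws $\xi\sim\gamma$ and a uniform $\theta\in[0,\pi/2]$, sets
\begin{equation}\label{eq:rot}
z':=z\sin\theta+\xi\cos\theta,\qquad\xi':=z\cos\theta-\xi\sin\theta,\qquad W:=\bigl[\tfrac\pi4\ip{\xi'}{g(z')}\bigr]_{1/8},
\end{equation}
and returns $1+2W\Psi(z')$, using fresh randomness in the recursive call.

We denote the law of the output by $\widehat P_0$. By Lemma~\ref{lem:corr}, the sampler evaluates $v$ at most $9T$ times in expectation. Taking $z\sim\gamma$ in step~2 without correction gives the DDPM sampler of \cite{HJA}, whose output law we denote by $\widehat P_0^{\rm DDPM}$.

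\section{Regularized denoising score matching}\label{sec:main}

\subsection{The estimator under $\ell_1$-regularization}
We consider ReLU networks with $L$ hidden layers of arbitrary finite widths,
\[
s_\Theta(x,t):=W_L^t\Bigl(W_{L-1}^t\cdots\bigl(W_0^t(x,1)\bigr)_+\cdots\Bigr)_+ .
\]
The parameter space $\B$ is any nonempty closed set of tuples $\Theta=(W_l^t)_{l,t}$ with the following property. For every $t$, each row of $W_0^t,\dots,W_{L-1}^t$ has $\ell_1$-norm at most one, and the absolute entries of $W_L^t$ sum to at most one. Weights may be shared across time. In particular, the $\ell_1$-ball of \cite{TL} is admissible, since a time input rescaled to $[0,1]$ can be merged with the constant input. Every hidden unit is $1$-Lipschitz for the sup-norm, so that
\begin{equation}\label{eq:lip}
\norm{s_\Theta(x,t)-s_\Theta(y,t)}_1\le\norm{x-y}_\infty .
\end{equation}

We make two assumptions on the target.

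\begin{assumption}[Finite second moment and Fisher information]\label{ass:M}
$Q_0$ has a density $q_0$ with weakly differentiable square root, and $\E\norm{X_0}^2+\E\norm{u_0(X_0)}^2\le M$ for some $M\in[1,\infty)$.
\end{assumption}
Only $\log M$ enters our rates. The density and its Fisher information are used only in step~3 of the sampler. Without them, the upper bounds below hold for $Q_1$ and the law of $x$ after step~2.

\begin{assumption}[Sub-Gaussian coordinates]\label{ass:sg}
There is a $C_x\ge2$ such that $\E\exp(X_{0,j}^2/C_x^2)\le2$ for all $j\in\{1,\dots,d\}$.
\end{assumption}
The coordinates may be arbitrarily dependent. Data in $[-1,1]^d$ satisfy the assumption with $C_x=2$. It is not among the assumptions of \cite{TL}; it takes the place of the unspecified constant in \eqref{eq:TL}.

Let $x_t^i:=\sqrt{\ab_t}\,x^i+\sigma_tz_t^i$ with independent $z_t^i\sim\gamma$. For a field $f$, write $[f](x,t):=[f(x,t)]_{\lambda_t}$ with $\lambda_t:=2C_x\sqrt{\ell\ab_t}/\sigma_t$. Our estimator is $\hat v:=[\hat\kappa s_{\widehat\Theta}]$, where
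\begin{equation}\label{eq:est}
(\widehat\Theta,\hat\kappa)\in\operatorname*{arg\,min}_{\Theta\in\B,\ \kappa\in[0,n]}\Biggl\{h\sum_{t=1}^T\frac{\sigma_t^2}n\sum_{i=1}^n\Bigl\|[\kappa s_\Theta](x_t^i,t)-\Bigl(x_t^i-\frac{z_t^i}{\sigma_t}\Bigr)\Bigr\|^2+r\kappa\Biggr\}.
\end{equation}
This is scale regularization in the sense of \cite{TXL,TL}. It differs from the estimator of \cite{TL} in the centering, the clipping, the weights $\sigma_t^2$, and the linear penalty. It also uses observable regression targets, whereas the theorem of \cite{TL} concerns a fit to the true scores.

\begin{theorem}[Oracle inequality for regularized diffusion models]\label{thm:main}
Let Assumptions~\ref{ass:M} and~\ref{ass:sg} hold, let $\ell\ge\log(ndTM)$ and $n\ge L+\ell$, and let
\[
r\ge r^*:=C_0C_x^2\sqrt{\ell(L+\ell)/n}
\]
for a sufficiently large universal constant $C_0$. Run the samplers with $v=\hat v$. With probability at least $1-1/n$ over the training data, the following statements hold.
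\begin{enumerate}
\item[(i)] Without further assumptions,
\[
\KL(Q_0\|\widehat P_0)\le C\inf_{\substack{\Theta\in\B\\0\le\kappa\le\min\{n,\,cT^2/\ell^6\}}}\bigl\{\Err(\kappa s_\Theta)+r\kappa\bigr\}+\frac{CC_x^2}n .
\]
\item[(ii)] Suppose that some field $f$ satisfies $\Err(f)\le\epsilon^2$ and $\norm{f(x,t)}_0\le s$ for all $x,t$. If $T\ge CC_xs\ell^5$, then
\[
\KL(Q_0\|\widehat P_0)\le C\inf_{\Theta\in\B,\ 0\le\kappa\le n}\bigl\{\Err(\kappa s_\Theta)+r\kappa\bigr\}+C\epsilon^2+\frac{CC_x^2}n .
\]
\item[(iii)] Without the correction step,
\[
\KL(Q_0\|\widehat P_0^{\rm DDPM})\le C\inf_{\Theta\in\B,\ 0\le\kappa\le n}\Bigl\{\Err(\kappa s_\Theta)+r\kappa+\frac{\kappa\ell^3}T\Bigr\}+\frac{CC_x^2}n .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Parametric setting]\label{cor}
In Theorem~\ref{thm:main}, let $r=r^*$, and suppose that $u_t=\kappa^*s_{\Theta^*}(\cdot,t)$ for all $t$, where $\Theta^*\in\B$ and $\kappa^*\in[1,n]$. If $T\ge C\sqrt{\kappa^*}\,\ell^3$, then with probability at least $1-1/n$,
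\[
\KL(Q_0\|\widehat P_0)\le CC_x^2\,\kappa^*\sqrt{\ell(L+\ell)/n}.
\]
\end{corollary}

Part~(i) says that $T$ steps suffice to compete with all networks of scale up to about $T^2$. The corollary is an immediate consequence. Part~(ii) treats sparse scores: the number of steps is then linear in $s$ and free of $B$, and the support may change with $x$ and $t$. Part~(iii) shows that even plain DDPM has a discretization error that is linear in the scale rather than quadratic. The widths of the network play no role. In contrast to \cite{TL}, the approximation error is measured in population rather than in sample, and our logarithmic factors are larger. The proof is in Appendix~\ref{app:main}.

\begin{remark}[Sample complexity]\label{rem:sc}
In Corollary~\ref{cor}, error $\delta$ is reached with
\[
n=O\bigl(C_x^4(\kappa^*)^2\ell(L+\ell)/\delta^2\bigr)\ \text{ samples}\qquad\text{and}\qquad O\bigl(\sqrt{\kappa^*}\,\ell^3\bigr)\ \text{ expected evaluations}.
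\]
The bound \eqref{eq:TL} requires about $\max\{sB,\kappa^*\}^4/\delta^2$ samples and $(sB)^2/\delta$ evaluations, even if $\Delta_T=0$.
\end{remark}

\subsection{General regularizers and optimality}
The sampling part of the argument works for any norm $\Omega$ on $\R^d$. Let $\Omega^*$ be the dual norm, and let $w\in(0,\infty)$ satisfy
\begin{equation}\label{eq:w}
w^2\ge4\ell+4\log\E\exp\bigl(\Omega^*(Z)^2/4\bigr).
\end{equation}
For the $\ell_1$-norm in any orthonormal basis, $w^2=4\ell+4\log(2d)$ is valid. For the group lasso with $m$ disjoint groups of size $k$, so is $w^2=4(\ell+k+\log m)$. Let $\V_\Omega(S,\kappa)$ be the set of fields $f$ with
\[
\Omega\bigl(f(x,t)-f(y,t)\bigr)\le\frac S{\sigma_t}+\frac\kappa{\sigma_t^2}\,\Omega^*(x-y)\qquad\text{for all }x,y,t .
\]

\begin{theorem}[Sampling under a general norm]\label{thm:samp}
Let Assumption~\ref{ass:M} hold, let $v$ be any field, and let $f\in\V_\Omega(S,\kappa)$. If
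\begin{equation}\label{eq:T}
T\ge C_1w\bigl(\sqrt\kappa\,\ell^{5/2}+S\ell^4\bigr)
\end{equation}
for a sufficiently large universal constant $C_1$, then the sampler run with $v$ satisfies
\begin{equation}\label{eq:samp}
\KL(Q_0\|\widehat P_0)\le C\bigl(\Err(v)+\Err(f)+(T+d+M)e^{-\ell}\bigr).
\end{equation}
If $S=0$, then $\widehat P_0^{\rm DDPM}$ satisfies \eqref{eq:samp} with the extra term $C\kappa w^2\ell^2/T$, whether or not \eqref{eq:T} holds.
\end{theorem}

The sampler does not need to know $f$. One may also take $f=v$. The number of steps can then be read off the trained network, however rough the true scores are.

\begin{proposition}[Lower bounds]\label{prop:low}
\leavevmode
\begin{enumerate}
\item[(i)] Let $d\ge2^{10}$, $n\ge\log d$, and $1\le\kappa\sqrt{n/\log d}\le\sqrt d/10$. For every estimator $\widehat P$ based on $n$ samples, there is a target $Q_0=\N(\mu,I_d)$ with $\norm\mu_1\le\kappa$ and $\norm\mu_\infty\le1$ such that
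\[
\KL(Q_0\|\widehat P)\ge c\min\bigl\{1,\kappa\sqrt{(\log d)/n}\bigr\}\quad\text{with probability at least }1/2 .
\]
\item[(ii)] Let $d$ be large, $\ell=\lceil10\log d\rceil$, $M=3d$, $\Omega=\norm\cdot_1$, $w^2=12\ell$, $S=0$, and $\kappa=41d(d+\ell)$, and let $T$ be minimal subject to \eqref{eq:T}. Consider an algorithm that sees the target only through evaluations of $v$. If it satisfies \eqref{eq:samp} for all $Q_0,v,f$ allowed in Theorem~\ref{thm:samp}, then its worst-case expected number of evaluations is at least $c\sqrt\kappa/\ell$.
\end{enumerate}
\end{proposition}

The targets in (i) satisfy our assumptions with $C_x=4$ and $M=3d$. Their relative scores $\sqrt{\ab_t}\,\mu$ are networks of width one and scale $\kappa$. At fixed depth, Corollary~\ref{cor} is therefore minimax optimal up to logarithms in this high-dimensional range. Part~(i) is a version of the classical bound for $\ell_1$-balls \cite{DJ}, and part~(ii) is a reduction to the lower bound of \cite{CCCLWZ}. Part~(ii) concerns Theorem~\ref{thm:samp}. It does not exclude faster samplers that exploit more about the network, such as its weights.

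\section{Technical results}\label{sec:tech}
The proofs rest on three lemmas. The first one concerns the change of the true score over one step,
\[
D_t:=\sqrt{\beta_t}\,\bigl(u_{t-1}(X_{t-1})-u_t(X_t)/\sqrt{\alpha_t}\bigr).
\]

\begin{lemma}[Score increments]\label{lem:inc}
Let $\E\norm{X_0}^2<\infty$ and $f\in\V_\Omega(S,\kappa)$, and let $\rho>0$ satisfy $\rho^2\ge16Swh+128\kappa w^2h^2$. For all $t\in\{2,\dots,T\}$ and all integers $k\ge0$,
\[
\E\bigl(\norm{D_t}-2k\rho\bigr)_+^2\le(4^{-k}+2e^{-\ell})\rho^2+2\beta_t\,\E\norm{f(X_{t-1},t-1)-u_{t-1}(X_{t-1})}^2 .
\]
\end{lemma}
Lemma~\ref{lem:inc} is the main new ingredient. Mere $L^2$-closeness to a regular field forces the true increments to have exponential tails, up to an additive error that is not amplified. The square root in our theorems comes from the term $\kappa h^2$. The proof is in Appendix~\ref{app:inc}.

\begin{lemma}[Correction step]\label{lem:corr}
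Let $g:\R^d\to\R^d$ be measurable with $\norm g\le R$. The correction step evaluates $g$ at most $8$ times in expectation. Its output law $\hat\nu$ satisfies
\[
\KL(\nu\|\hat\nu)\le C\Bigl(\E_\nu\Bigl\|\nabla\log\frac{d\nu}{d\gamma}-g\Bigr\|^2+e^{-\ell}\Bigr)
\]
for every law $\nu$ with a positive, continuously differentiable density.
\end{lemma}
Lemma~\ref{lem:corr} turns small increments into an exponentially small discretization error. The proof is in Appendix~\ref{app:corr}.

For the last lemma, put $U_t^i:=x_t^i-z_t^i/\sigma_t$ and
\[
\mathcal L_n(v):=h\sum_{t=1}^T\frac{\sigma_t^2}n\sum_{i=1}^n\bigl(\norm{v(x_t^i,t)-U_t^i}^2-\norm{U_t^i}^2\bigr).
\]
By \eqref{eq:tw}, a fixed bounded field satisfies $\E\mathcal L_n(v)=\Err(v)-\Err(0)$.

\begin{lemma}[Empirical process]\label{lem:emp}
Under the conditions of Theorem~\ref{thm:main}, with probability at least $1-1/n$, all $\Theta\in\B$ and $\kappa\in[0,n]$ satisfy
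\[
\bigl|\mathcal L_n([\kappa s_\Theta])-\Err([\kappa s_\Theta])+\Err(0)\bigr|\le r^*(\kappa+n^{-2}).
\]
\end{lemma}
This deviation is linear in $\kappa$, which permits the linear penalty in \eqref{eq:est}. The proof is in Appendix~\ref{app:emp}.

\section{Related work}\label{sec:rel}
For general targets, DDPM-type samplers have Kullback--Leibler error $\widetilde O(d/T)$ \cite{BDDD} and $\widetilde O(d^2/T^2)$ \cite{JZ,JZL}. Conforti, Durmus, and Gentiloni Silveri \cite{CDG} obtain a rate of order $1/T$ that is governed by the relative Fisher information. Li and Yan \cite{LY} replace $d$ by a covering dimension $d_\star$ of the support.

The closest sampling result is that of Chen, Chewi, Daskalakis, and Rakhlin \cite{CCDR}. They need $\widetilde O(d_\star)$ evaluations, with polylogarithmic dependence on the accuracy and no amplification of the score error. They need $\widetilde O(\Lambda_F)$ or $\widetilde O(\sqrt{d\Lambda})$ evaluations under high-probability bounds $\Lambda_F$ or $\Lambda$ on the Frobenius or operator norm of the Jacobian of the \emph{true} denoiser. With the Euclidean norm, Theorem~\ref{thm:samp} gives $\widetilde O(\sqrt{d\kappa})$ as soon as some accurate \emph{approximation} is Lipschitz. With the $\ell_1$-norm, it has no polynomial factor in $d$ at all. Gatmiry, Chen, and Salim \cite{GCS} obtain a high-accuracy bound that is quadratic in the radius of a smoothed, boundedly supported target, assuming sub-exponential score errors.

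Following the lower bound of Xun and Price \cite{XP}, the papers \cite{WZ,CCCLWZ} determine the worst-case trade-off between cost and robustness. In \cite{CCCLWZ}, $\widetilde O(\sqrt{d_\star}+\eta d_\star)$ evaluations multiply the squared score error by $\widetilde O(1/\eta)$. Their square-root cost thus comes with an amplification of about $\sqrt{d_\star}$. Under regularization, we obtain a square-root cost with constant amplification, and the target may have full support.

On the statistical side, the bounds of \cite{BMR,GPPX} grow polynomially with $d$ and with the size of the network. Cole and Lu \cite{CL} use path norms and densities relative to a Gaussian to obtain rates whose exponent is free of $d$. The closest result here is \eqref{eq:TL}.

Several of our tools have precedents. Rejection sampling from gradients alone is the idea of \cite{CCDR}, who also use the Gaussian rotation in \eqref{eq:rot}; the rotation goes back to Maurey and Pisier \cite{Pis}. Randomized series expansions serve as correctors in \cite{WZ,CCCLWZ}. Our variant applies the von Neumann--Ulam scheme \cite{FL} to the square root of the density. Lemma~\ref{lem:inc} uses F\"ollmer's drift \cite{Fol} and a John--Nirenberg-type stopping argument \cite{Gar}, and it is related in spirit to Eldan's gradient complexity \cite{Eld}. Lemma~\ref{lem:emp} uses the layer peeling of \cite{GRS}.

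\section{Examples}\label{sec:ex}
We report no simulations. Two examples show how the scale relates to sparsity.

\subsection{Sparse correlations}
Let $Q_0=\N(0,I_d+A)$, where $A$ is symmetric and has at most $s$ nonzero rows, each of $\ell_1$-norm at most $1/2$. Then $u_t(x)=-\sum_{k\ge1}(-\ab_tA)^kx$. This linear map has at most $s$ nonzero rows, each of $\ell_1$-norm at most one. Since $y=y_+-(-y)_+$, it is a network of scale $\kappa^*=2s$. Corollary~\ref{cor} gives error $\widetilde O(s/\sqrt n)$ with $\widetilde O(\sqrt s)$ evaluations, without knowledge of the active coordinates.

\subsection{Exponentially many modes}
Let $X_0=V+Z$, where $V$ has independent random signs in $s$ unknown coordinates and zeros elsewhere, and let $V$ be multiplied by a constant $b>1$. The target then has $2^s$ modes. The active coordinates of $u_t$ are $b\sqrt{\ab_t}\tanh(b\sqrt{\ab_t}\,x_j)$, and the others vanish. Hence $u\in\V_{\ell_1}(0,b^2s)$. For fixed $b$, Theorem~\ref{thm:samp} turns any estimate $v$ into a sample of error $O(\Err(v)+\delta)$ with $\widetilde O(\sqrt s)$ evaluations.

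\section{Conclusion}\label{sec:con}
The scale of an $\ell_1$-regularized network controls both costs of a diffusion model. The statistical error is linear in the scale, and the number of evaluations grows like its square root. We have not optimized the logarithmic factors. Like \cite{TL}, we analyze a global minimizer of a nonconvex objective. It remains open whether a sampler with access to the weights can beat the square root.

\appendix

\section{Discussion of the relative score}\label{app:center}
In \cite{TL}, sparsity is imposed on $\nabla\log q_t$ itself. We explain why we center the score and why little is lost by doing so. Normalize the data so that $\E X_{0,j}^2\le1$ for all $j$. Integration by parts gives $\E[X_{t,j}\,\partial_j\log q_t(X_t)]=-1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cr}
\E\bigl(\partial_j\log q_t(X_t)\bigr)^2\ge1\qquad\text{for all }j\text{ and all }t\ge1 .
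\end{equation}
An analytic function vanishes either identically or only on a null set. The analytic $s$-sparse approximation in \cite[Assumption~3.4]{TL} therefore has at least $d-s$ coordinates that are identically zero. By \eqref{eq:cr}, its accuracy $\epsilon$ is at least $\sqrt{d-s}$.

Networks face the same obstacle. Let $\kappa_{t,j}$ be $\kappa$ times the $\ell_1$-norm of row $j$ of $W_L^t$. Coordinate $j$ of $\kappa s_\Theta(x,t)$ is at most $\kappa_{t,j}\max\{1,\norm x_\infty\}$ in absolute value, and $\sum_j\kappa_{t,j}\le\kappa$. Summing the square roots of \eqref{eq:cr} over $j$ gives, under Assumption~\ref{ass:sg},
\[
d\le\bigl(d\,\E\norm{\kappa s_\Theta(X_t,t)-\nabla\log q_t(X_t)}^2\bigr)^{1/2}+CC_x\kappa\sqrt{\log(2d)} .
\]
A network with squared error below $d/4$ for the plain score thus has scale $\kappa\ge cd/(C_x\sqrt{\log(2d)})$. On the other hand, $\kappa s_\Theta(x,t)+x$ is a network of scale $\kappa+2d$ with $2d$ more units per layer, and it has the same error for the relative score. Every accurate network for the plain score therefore yields an equally accurate one for the relative score, at a scale that is larger by a factor of at most $CC_x\sqrt{\log(2d)}$.

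\section{Auxiliary results and proofs}

\subsection{Auxiliary results}
We use two classical inequalities. The Gaussian logarithmic Sobolev inequality \cite{Gro} states that a weakly differentiable $\varphi$ with $b:=\int\varphi^2d\gamma\in(0,\infty)$ satisfies
\begin{equation}\label{eq:lsi}
\int\varphi^2\log(\varphi^2/b)\,d\gamma\le2\int\norm{\nabla\varphi}^2d\gamma .
\end{equation}
In particular, $\KL(\nu\|\gamma)\le\frac12\E_\nu\norm{\nabla\log(d\nu/d\gamma)}^2$.

The contraction inequality \cite[proof of Theorem~4.12, (4.20)]{LT} states the following. Let $\varepsilon_i$ be independent random signs, let $\varphi_i$ be $1$-Lipschitz with $\varphi_i(0)=0$, let $A\subset\R^n$ be bounded, and let $\mu\ge0$. Then
\begin{equation}\label{eq:con}
\E\exp\Bigl(\mu\sup_{a\in A}\sum_i\varepsilon_i\varphi_i(a_i)\Bigr)\le\E\exp\Bigl(\mu\sup_{a\in A}\sum_i\varepsilon_ia_i\Bigr).
\end{equation}
We write $\norm\cdot_{\psi_2}$ and $\norm\cdot_{\psi_1}$ for the sub-Gaussian and sub-exponential norms \cite{Ver}.

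\begin{lemma}[Clipping]\label{lem:clip}
Under the conditions of Theorem~\ref{thm:main}, every coordinate $U$ of $U_t^i$ satisfies $\norm U_{\psi_2}\le\lambda_t/\sqrt\ell$. Moreover, every field $f$ satisfies $\Err([f])\le2\Err(f)+16C_x^2/n$.
\end{lemma}
\begin{proof}
We have $U_t^i=\sqrt{\ab_t}\,x^i-(\ab_t/\sigma_t)z_t^i$, and a standard normal variable has $\psi_2$-norm at most $2\le C_x$. Hence $\norm U_{\psi_2}\le K:=2C_x\sqrt{\ab_t}/\sigma_t=\lambda_t/\sqrt\ell$. Using $y_+\le e^y$, we find
\[
\E(|U|-\lambda_t)_+^2\le K^2\,\E(U^2/K^2-\ell)_+\le2K^2e^{-\ell}.
\]
By \eqref{eq:tw} and Jensen's inequality, the same bound holds for each coordinate of $u_t(X_t)$. The field $u(x,t):=u_t(x)$ thus satisfies $\Err([u])\le8C_x^2Tde^{-\ell}\le8C_x^2/n$. Finally, $\norm{[f]-u}\le\norm{f-u}+\norm{[u]-u}$ pointwise.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
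We first bound the score error of $\hat v$ and then apply Theorem~\ref{thm:samp}. Work on the event of Lemma~\ref{lem:emp}, and fix $\Theta\in\B$ and $\kappa\in[0,n]$. By \eqref{eq:est}, we have $\mathcal L_n(\hat v)+r\hat\kappa\le\mathcal L_n([\kappa s_\Theta])+r\kappa$. We apply Lemma~\ref{lem:emp} on both sides, and then use $r\ge r^*$, Lemma~\ref{lem:clip}, and $r^*\le C_0C_x^2\sqrt n$. This gives
\begin{align}
\Err(\hat v)&\le\Err([\kappa s_\Theta])+(r+r^*)\kappa-(r-r^*)\hat\kappa+2r^*/n^2\notag\\
&\le2\Err(\kappa s_\Theta)+2r\kappa+CC_x^2/n .\label{eq:or}
\end{align}
We now apply Theorem~\ref{thm:samp} conditionally on the training data, with $v=\hat v$, $\Omega=\norm\cdot_1$, and $w^2=12\ell$. Note that $(T+d+M)e^{-\ell}\le3/n$.

For (i) and (iii), take $f=\kappa s_\Theta$, which lies in $\V_\Omega(0,\kappa)$ by \eqref{eq:lip}. Condition~\eqref{eq:T} holds when $\kappa\le cT^2/\ell^6$, and the extra term for DDPM is $C\kappa\ell^3/T$.

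For (ii), use the clipped sparse field $[f]$. It satisfies $\norm{[f](x,t)}_1\le s\lambda_t$ and hence lies in $\V_\Omega(4C_xs\sqrt\ell,0)$. Condition~\eqref{eq:T} holds when $T\ge CC_xs\ell^5$, and Lemma~\ref{lem:clip} gives $\Err([f])\le2\epsilon^2+16C_x^2/n$.

In each case, insert \eqref{eq:or} into \eqref{eq:samp} and take the infimum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:samp}}
\begin{proof}
We may assume that $\Err(v)$ and $\Err(f)$ are finite. Let $Q_{t-1|t}$ be the reverse kernels of the forward process, and let $\widehat P_{t-1|t}$ be the kernels of the sampler. Data processing and the chain rule give
\[
\KL(Q_0\|\widehat P_0)\le\KL(Q_T\|\gamma)+\sum_{t=1}^TJ_t,\qquad J_t:=\E\,\KL\bigl(Q_{t-1|t}(\cdot|X_t)\,\|\,\widehat P_{t-1|t}(\cdot|X_t)\bigr).
\]
By Bayes' rule and completion of the square, the density of $Q_{t-1|t}(\cdot|x)$ at $y$ is proportional to
\[
q_{t-1}(y)\,e^{\norm y^2/2}\exp\bigl(-\norm{y-\sqrt{\alpha_t}\,x}^2/(2\beta_t)\bigr).
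\]
Substitute $y=y(z)$ from \eqref{eq:g}, with $m:=0$ if $t=1$. The resulting law $\nu$ of $z$ satisfies
\begin{equation}\label{eq:A}
\nabla\log\frac{d\nu}{d\gamma}(z)=\sqrt{\beta_t}\bigl(u_{t-1}(y(z))-m\bigr).
\end{equation}
The substitution is invertible and so leaves the divergences unchanged.

\emph{Term 1: Initialization.} Convexity of the divergence and $\ab_T\le e^{-\ell}\le1/2$ give
\[
\KL(Q_T\|\gamma)\le\tfrac12\bigl(\ab_TM-d\ab_T-d\log(1-\ab_T)\bigr)\le(M+d)e^{-\ell}.
\]

\emph{Term 2: Last step.} By \eqref{eq:lsi} and \eqref{eq:A}, $J_1\le\frac12\beta_1\E\norm{u_0(X_0)}^2\le Me^{-\ell}$.

\emph{Term 3: Remaining steps.} Let $t\ge2$ and $e_t:=v(X_t,t)-u_t(X_t)$. At $x=X_t$ and $y(z)=X_{t-1}$, the gradient \eqref{eq:A} equals $A:=D_t-\sqrt{\beta_t/\alpha_t}\,e_t$, and $g(z)=\Pi(A+\sqrt{\beta_t}\,e_{t-1})$. Since $\Pi$ is $1$-Lipschitz and $\norm{A-\Pi A}=(\norm A-R)_+$,
\[
\norm{A-g(z)}\le(\norm{D_t}-R)_++\sqrt{\beta_t/\alpha_t}\,\norm{e_t}+\sqrt{\beta_t}\,\norm{e_{t-1}} .
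\]
Lemma~\ref{lem:corr} and \eqref{eq:step} now yield
\[
\sum_{t=2}^TJ_t\le C\Bigl(\sum_{t=2}^T\E(\norm{D_t}-R)_+^2+\Err(v)+Te^{-\ell}\Bigr).
\]
Take $k=\ell$ and $\rho=R/(2\ell)$, so that $\rho^2=1/(400\ell^3)$. Because $h\le4\ell/T$, condition~\eqref{eq:T} implies the condition on $\rho$ in Lemma~\ref{lem:inc}. That lemma and \eqref{eq:step} bound the last sum by $Te^{-\ell}+4\Err(f)$. This proves \eqref{eq:samp}.

For DDPM, \eqref{eq:lsi} gives $J_t\le\frac12\E\norm A^2\le\E\norm{D_t}^2+(\beta_t/\alpha_t)\E\norm{e_t}^2$. Apply Lemma~\ref{lem:inc} with $k=0$ and $\rho^2\downarrow128\kappa w^2h^2$. This gives $\sum_{t\ge2}\E\norm{D_t}^2\le C\kappa w^2\ell^2/T+4\Err(f)$, and the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inc}}\label{app:inc}
\begin{proof}
We embed the step in a continuous martingale, bound its conditional variances by a coupling, and convert these bounds into a tail bound. Put
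\[
\tau_0:=\ab_t,\qquad\tau_1:=\ab_{t-1},\qquad\eta:=\tau_1-\tau_0=\tau_1\beta_t,\qquad\varsigma^2:=\frac1{\tau_0}+\frac1{1-\tau_1}.
\]
By \eqref{eq:step},
\begin{equation}\label{eq:theta}
\frac{\eta^2\varsigma^2}{\tau_1(1-\tau_1)}=\frac{\beta_t^2}{\alpha_t\sigma_{t-1}^2}+\frac{\tau_1\beta_t^2}{\sigma_{t-1}^4}\le4h^2(\sigma_{t-1}^2+\tau_1)=4h^2 .
\end{equation}

\emph{Step 1: A martingale.} Let $B_\tau$ be a standard Brownian motion in $\R^d$, independent of $X_0$, evaluated at time $\tau/(1-\tau)$. For $\tau\in[\tau_0,\tau_1]$, set
\[
Y_\tau:=\tau X_0+(1-\tau)B_\tau,\qquad N_\tau:=X_0-B_\tau=\frac{X_0-Y_\tau}{1-\tau}.
\]
Given $X_0$, the process $Y$ is Gaussian with mean $\tau X_0$ and covariance $\tau'(1-\tau)I_d$ for $\tau'\le\tau$. We may therefore identify $(X_{t-1},X_t)$ with $(Y_{\tau_1}/\sqrt{\tau_1},Y_{\tau_0}/\sqrt{\tau_0})$.

Let $\mathcal F_\tau:=\sigma(Y_{\tau'}:\tau_0\le\tau'\le\tau)$, and write $\E_\tau$ for the conditional expectation given $\mathcal F_\tau$. For $\tau'\le\tau$, the variables $Y_{\tau'}-(\tau'/\tau)Y_\tau$ are linear in $B$ and uncorrelated with $B_\tau$. They are thus independent of $(X_0,Y_\tau)$. Since $B$ also has independent increments,
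\[
m_\tau:=\E_\tau N_{\tau_1}=\E_\tau N_\tau=\E[N_\tau\mid Y_\tau].
\]
The first expression shows that $m$ is a square-integrable martingale. The last one and Bayes' formula show that its paths are continuous. By \eqref{eq:tw}, $m_{\tau_1}=u_{t-1}(X_{t-1})/\sqrt{\tau_1}$ and $m_{\tau_0}=u_t(X_t)/\sqrt{\tau_0}$. The martingale $H_\tau:=\sqrt\eta\,(m_\tau-m_{\tau_0})$ therefore runs from $0$ to $D_t$.

The vector
\[
G:=N_{\tau_1}-Y_{\tau_0}/\tau_0=-B_{\tau_1}-\frac{1-\tau_0}{\tau_0}B_{\tau_0}
\]
has law $\N(0,\varsigma^2I_d)$, whatever the target. Put $\chi:=(\Omega^*(G)^2/(\varsigma w)^2-1)_+$. By $y_+\le e^y$ and \eqref{eq:w},
\[
\E\chi\le\frac4{w^2}\,e^{-w^2/4}\,\E e^{\Omega^*(Z)^2/4}\le e^{-\ell}.
\]

\emph{Step 2: A coupling.} Fix $\tau\in[\tau_0,\tau_1]$, and put $b:=\tau_1-\tau\le\eta$ and $\Delta:=B_{\tau_1}-B_\tau$. The coordinates of $\Delta$ have variance $b/((1-\tau)(1-\tau_1))$, and
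\[
N_{\tau_1}=N_\tau-\Delta,\qquad Y_{\tau_1}=Y_\tau+bN_\tau+(1-\tau_1)\Delta .
\]
Let $\xi\sim\N(0,I_d/(1-\tau))$ be independent of everything else, and define
\[
P:=N_{\tau_1}-m_\tau+\xi=(N_\tau-m_\tau)+(\xi-\Delta),\qquad Y':=Y_\tau+bm_\tau+\bigl((1-\tau_1)\Delta+b\xi\bigr).
\]
The jointly Gaussian vectors $\xi-\Delta$ and $(1-\tau_1)\Delta+b\xi$ have covariance $b/(1-\tau)-b/(1-\tau)=0$. They are also independent of $X_0$ and $\mathcal F_\tau$ jointly. Hence $P$ and $Y'$ are independent given $\mathcal F_\tau$, and $\E_\tau P=0$. Moreover,
\[
Y_{\tau_1}-Y'=bP',\qquad P':=N_\tau-m_\tau-\xi .
\]
We have $N_{\tau_1}-m_\tau=G-\E_\tau G$, and $N_\tau-m_\tau$ is the conditional expectation of this vector given $X_0$ and $\mathcal F_\tau$. Also, $\E_\tau\Omega^*(G)^2\le\varsigma^2w^2(1+\E_\tau\chi)$ and $\E\,\Omega^*(\xi)^2\le2\varsigma^2w^2$. The inequalities of Jensen and Minkowski, with $2+\sqrt2\le4$, give
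\begin{equation}\label{eq:P}
\max\bigl\{\E_\tau\Omega^*(P)^2,\ \E_\tau\Omega^*(P')^2\bigr\}\le16\varsigma^2w^2(1+\E_\tau\chi).
\end{equation}

\emph{Step 3: Conditional variances.} The map $F(y):=f(y/\sqrt{\tau_1},t-1)/\sqrt{\tau_1}$ satisfies
\[
\Omega\bigl(F(y)-F(y')\bigr)\le\frac S{\sqrt{\tau_1(1-\tau_1)}}+\frac{\kappa\,\Omega^*(y-y')}{\tau_1(1-\tau_1)} .
\]
It grows at most linearly, so the expectations below are finite. We use 1.~the tower property, 2.~the conditional independence from Step~2, 3.~duality of the norms, and 4.~the Cauchy--Schwarz inequality with \eqref{eq:P} and \eqref{eq:theta}:
\begin{align*}
\eta\,\E_\tau\ip{F(Y_{\tau_1})}{m_{\tau_1}-m_\tau}
&=\eta\,\E_\tau\ip{F(Y_{\tau_1})}P\\
&=\eta\,\E_\tau\ip{F(Y_{\tau_1})-F(Y')}P\\
&\le\frac{\eta S\,\E_\tau\Omega^*(P)}{\sqrt{\tau_1(1-\tau_1)}}+\frac{\eta^2\kappa\,\E_\tau[\Omega^*(P')\Omega^*(P)]}{\tau_1(1-\tau_1)}\\
&\le(8Swh+64\kappa w^2h^2)(1+\E_\tau\chi)\le\tfrac12\rho^2(1+\E_\tau\chi).
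\end{align*}
On the other hand, the martingale property gives
\begin{align*}
\E_\tau\norm{m_{\tau_1}-m_\tau}^2&=\E_\tau\ip{m_{\tau_1}}{m_{\tau_1}-m_\tau}\\
&\le\E_\tau\ip{F(Y_{\tau_1})}{m_{\tau_1}-m_\tau}+\tfrac12\E_\tau\norm{m_{\tau_1}-F(Y_{\tau_1})}^2+\tfrac12\E_\tau\norm{m_{\tau_1}-m_\tau}^2 .
\end{align*}
Combining the two displays, we obtain
\begin{equation}\label{eq:bmo}
\E_\tau\norm{H_{\tau_1}-H_\tau}^2\le\rho^2+\E_\tau\Xi,\qquad\Xi:=\rho^2\chi+\beta_t\norm{f(X_{t-1},t-1)-u_{t-1}(X_{t-1})}^2 .
\end{equation}
The variable $\Xi$ does not depend on $\tau$.

\emph{Step 4: Tails.} Every stopping time $\zeta$ with values in $[\tau_0,\tau_1]$ and every event $A\in\mathcal F_\zeta$ satisfy
\begin{equation}\label{eq:stop}
\E\bigl[\norm{H_{\tau_1}-H_\zeta}^2\mathbf 1_A\bigr]\le\rho^2\Pr(A)+\E\Xi .
\end{equation}
If $\zeta$ takes finitely many values, this follows by summing \eqref{eq:bmo} over them. In general, round $\zeta$ up to finer and finer grids, and use continuity and Fatou's lemma.

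Put $\Phi_k:=\E(\norm{D_t}-2k\rho)_+^2$. By \eqref{eq:bmo}, $\Phi_0\le\rho^2+\E\Xi$. For $k\ge1$, let $A$ be the event that $\norm{H_\tau}$ reaches $2k\rho$. Let $\zeta$ be the first such time, with $\zeta=\tau_1$ outside $A$. By continuity,
\[
(\norm{D_t}-2k\rho)_+\le\norm{H_{\tau_1}-H_\zeta}\mathbf 1_A .
\]
Doob's maximal inequality for the submartingale $(\norm{H_\tau}-2(k-1)\rho)_+^2$ gives $\Pr(A)\le\Phi_{k-1}/(4\rho^2)$. Hence \eqref{eq:stop} yields $\Phi_k\le\Phi_{k-1}/4+\E\Xi$. By induction, $\Phi_k\le4^{-k}\rho^2+\frac43\E\Xi$. Since $\E\chi\le e^{-\ell}$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:corr}}\label{app:corr}
\begin{proof}
We show that the square roots of the densities of $\nu$ and $\hat\nu$ solve nearly the same linear equation. Here $\norm\cdot_\gamma$ is the norm of $L^2(\gamma)$.

\emph{Step 1: The output law.} One call of $\Psi$ evaluates $g$ a geometric number of times, with mean one. Since $|2W|\le1/4$, induction on the recursion depth gives $\Psi\in[2/3,4/3]$. The acceptance probability thus lies in $[1/4,1]$, and Wald's identity bounds the expected number of evaluations by $8$.

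Let $\psi(z):=\E\Psi(z)$ and $(K\varphi)(z):=\E[W\varphi(z')\mid z]$, with the variables of \eqref{eq:rot}. The recursion gives $\psi=1+K\psi$. Since $|W|\le1/8$, this implies $|\psi-1|\le1/7$. The two calls are independent, so
\[
d\hat\nu/d\gamma=\bar\psi^2,\qquad\bar\psi:=\psi/\norm\psi_\gamma\in[3/4,4/3].
\]
If $z\sim\gamma$, then $z'$ and $\xi'$ are independent with law $\gamma$. Jensen's inequality therefore gives $\norm{K\varphi}_\gamma\le\norm\varphi_\gamma/8$.

\emph{Step 2: Hellinger distance.} Put $\phi:=(d\nu/d\gamma)^{1/2}$, $A:=\nabla\log(d\nu/d\gamma)$, and $\epsilon^2:=\E_\nu\norm{A-g}^2$. We may assume $\epsilon<\infty$. Then $\nabla\phi=A\phi/2\in L^2(\gamma)$. As $\theta$ runs through $[0,\pi/2]$, the point $z'$ moves from $\xi$ to $z$ with velocity $\xi'$. Integrating along this path and averaging over $\xi$ gives, for almost every $z$,
\[
\phi(z)=a+\E[W^*\phi(z')\mid z],\qquad a:=\int\phi\,d\gamma,\qquad W^*:=\tfrac\pi4\ip{\xi'}{A(z')} .
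\]
Subtracting $a\psi=a+K(a\psi)$, we obtain
\begin{equation}\label{eq:fix}
\phi-a\psi=K(\phi-a\psi)+\E[(W^*-W)\phi(z')\mid z].
\end{equation}
Let $z\sim\gamma$. Given $z'$, the variable $W^\circ:=\frac\pi4\ip{\xi'}{g(z')}$ is centered Gaussian with variance at most $\varsigma^2:=\pi^2/(1600\ell)$. Hence
\[
\E[(W^\circ-W)^2\mid z']=\E[(|W^\circ|-\tfrac18)_+^2\mid z']\le\varsigma^2e^{-1/(128\varsigma^2)}\le e^{-\ell}.
\]
Also, $\E[(W^*-W^\circ)^2\mid z']\le\norm{A(z')-g(z')}^2$. The last term of \eqref{eq:fix} thus has squared norm at most $2\epsilon^2+2e^{-\ell}$. With Step~1, this gives $\norm{\phi-a\psi}_\gamma^2\le3(\epsilon^2+e^{-\ell})$. Finally, $\norm{a\psi-\bar\psi}_\gamma=\bigl|\norm{a\psi}_\gamma-\norm\phi_\gamma\bigr|\le\norm{\phi-a\psi}_\gamma$, so that
\[
H^2:=\norm{\phi-\bar\psi}_\gamma^2\le12(\epsilon^2+e^{-\ell}).
\]

\emph{Step 3: Kullback--Leibler divergence.} Write $\KL(\nu\|\hat\nu)=\int J\,d\gamma$ with
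\[
J:=\phi^2\log(\phi^2/\bar\psi^2)-\phi^2+\bar\psi^2 .
\]
On $\{\phi\le4\}$, the inequality $\log y\le y-1$ gives $J\le(\phi^2-\bar\psi^2)^2/\bar\psi^2\le C(\phi-\bar\psi)^2$. This set contributes at most $CH^2$.

Let $\varphi:=(\phi-2)_+$ and $b:=\int\varphi^2d\gamma\le1$. If $b=0$, we are done. On $\{\phi>4\}$, we have $\varphi\ge\phi/2\ge2$ and hence $J\le12\varphi^2\log\varphi^2$. Since $\varphi^2\log(\varphi^2/b)\ge-b$ everywhere, \eqref{eq:lsi} gives
\[
\int_{\{\phi>4\}}\varphi^2\log\varphi^2\,d\gamma\le b+\frac12\int_{\{\phi>2\}}\norm A^2\phi^2d\gamma\le\epsilon^2+(1+R^2)\int_{\{\phi>2\}}\phi^2d\gamma .
\]
On $\{\phi>2\}$, we have $\phi\le3(\phi-\bar\psi)$. The last integral is therefore at most $9H^2$, which completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:emp}}\label{app:emp}
\begin{proof}
We treat each time and each output coordinate separately and then sum. Let $\mathcal G_0$ consist of the maps $x\mapsto\ip a{(x,1)}$ with $\norm a_1\le1$. Let $\mathcal G_{l+1}$ consist of the finite sums $\sum_ka_k(f_k)_+$ with $\norm a_1\le1$ and $f_k\in\mathcal G_l$. Let $\kappa_{t,j}$ be $\kappa$ times the $\ell_1$-norm of row $j$ of $W_L^t$. Coordinate $j$ of $\kappa s_\Theta(\cdot,t)$ lies in $b\,\mathcal G_L$ for every $b\ge\kappa_{t,j}$, and $\sum_j\kappa_{t,j}\le\kappa$.

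\emph{Step 1: One coordinate.} Fix $t$, $j$, and $b>0$. Let $U_i$ be coordinate $j$ of $U_t^i$, and put $\varphi_i(y):=([y]_{\lambda_t}-U_i)^2-U_i^2$. This function vanishes at zero and is Lipschitz with constant $\Lambda_i:=2(\lambda_t+|U_i|)$. For $\mu>0$, define
\begin{align*}
\Gamma&:=\sup_{f\in\mathcal G_L}\Bigl|\sum_{i=1}^n\bigl(\varphi_i(bf(x_t^i))-\E\varphi_i(bf(x_t^i))\bigr)\Bigr|,\\
A_l&:=\E\exp\Bigl(2\mu b\sup_{f\in\mathcal G_l}\sum_{i=1}^n\varepsilon_i\Lambda_if(x_t^i)\Bigr).
\end{align*}
Symmetrization, the bound $e^{|y|}\le e^y+e^{-y}$, and \eqref{eq:con} applied conditionally on the data give $\E e^{\mu\Gamma}\le2A_L$. The supremum over $\mathcal G_{l+1}$ equals $\sup_{f\in\mathcal G_l}|\sum_i\varepsilon_i(\Lambda_if(x_t^i))_+|$. The same two inequalities thus give $A_{l+1}\le2A_l$. The supremum over $\mathcal G_0$ equals $\max_k|\sum_i\varepsilon_i\Lambda_i\tilde x_{ik}|$, where $\tilde x_i:=(x_t^i,1)$. Hence
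\[
\E e^{\mu\Gamma}\le2^{L+2}\sum_{k=1}^{d+1}\prod_{i=1}^n\E\exp(2\mu b\,\varepsilon_i\Lambda_i\tilde x_{ik}).
\]
We have $\norm{\tilde x_{ik}}_{\psi_2}\le2C_x$, and Lemma~\ref{lem:clip} gives $\norm{\Lambda_i}_{\psi_2}\le C\lambda_t$. The variables $\varepsilon_i\Lambda_i\tilde x_{ik}$ are thus centered with $\psi_1$-norm at most $CC_x\lambda_t$. By \cite[Section~2.7]{Ver}, each factor is at most $\exp(C(\mu bC_x\lambda_t)^2)$ whenever $\mu bC_x\lambda_t\le c$.

Choose $\mu$ such that $\mu bC_x\lambda_t=c\sqrt{(L+\ell)/n}$, which is allowed because $n\ge L+\ell$. Then $\E e^{\mu\Gamma}\le e^{C(L+\ell)}$. By Markov's inequality,
\begin{equation}\label{eq:one}
\Gamma/n\le CbC_x\lambda_t\sqrt{(L+\ell)/n}\qquad\text{with probability at least }1-e^{-10\ell}.
\end{equation}

\emph{Step 2: Summation.} Apply \eqref{eq:one} to all $t$, all $j$, and all $b=2^k/(dn^2)$ with $0\le k\le\lceil\log_2(dn^3)\rceil$. These are at most $7\ell Td$ events, so they hold simultaneously with probability at least $1-1/n$. Round each $\kappa_{t,j}$ up to the next such value $b_{t,j}$. Then $\sum_jb_{t,j}\le2\kappa+n^{-2}$. The deviation in the lemma is therefore at most
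\[
CC_x(\kappa+n^{-2})\sqrt{(L+\ell)/n}\;h\sum_{t=1}^T\sigma_t^2\lambda_t .
\]
Finally, $\sigma_t\sqrt{\ab_t}\le e^{-|h(t-1)-\ell|/2}$ and $h\le1$, so that
\[
h\sum_{t=1}^T\sigma_t^2\lambda_t\le2C_x\sqrt\ell\,\frac{2h}{1-e^{-h/2}}\le12C_x\sqrt\ell .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:low}}
\begin{proof}
Let $\mathsf H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$, and recall that $\mathsf H^2\le\KL$.

\emph{Part (i).} Put $a:=\frac1{10}\sqrt{(\log d)/n}$ and $k:=\lfloor\kappa/a\rfloor$, so that $10\le k\le\sqrt d\le d/8$. The sparse Varshamov--Gilbert lemma \cite[Lemma~4.14]{RH} provides $\omega_1,\dots,\omega_N\in\{0,1\}^d$ with $k$ ones each, pairwise Hamming distances at least $k/2$, and
\[
\log N\ge\frac k8\log\Bigl(1+\frac d{2k}\Bigr)\ge\frac k{20}\log d\ge5\log2 .
\]
The targets $\N(a\omega_j,I_d)$ are admissible. Their $n$-fold products have pairwise divergences at most $nka^2\le(\log N)/5$. By Fano's inequality, every test among them errs with probability at least $1/2$ for some $j$. Their pairwise squared Hellinger distances are at least $2(1-e^{-ka^2/16})\ge c\min\{1,\kappa a\}$. Consider the test that selects the target closest to $\widehat P$ in $\mathsf H$. Whenever it errs, $\mathsf H(Q_0,\widehat P)$ is at least half the minimal pairwise distance. This proves~(i).

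\emph{Part (ii).} We use \cite[Theorem~1.2(i)]{CCCLWZ} with smoothing parameter one, which states the following. Consider laws $P$ on $\R^d$ with second moment at most $d$, and let $P_b:=P*\N(0,bI_d)$. Consider score estimates $\hat s_b$ with
\[
\sup_{b\ge1}b\,\E_{P_b}\norm{\hat s_b-\nabla\log P_b}^2\le\epsilon^2 .
\]
Let $0<\eta\le1$ and $0<\epsilon\le\sqrt\eta/10$. Then every sampler whose output law is within $\epsilon/\sqrt\eta$ of $P_1$ in $\mathsf H$ for all such inputs makes at least $cd\eta$ expected queries in the worst case.

Given such an input with $\epsilon=1/d$, take $Q_0=P_1$. We have $\E\norm{X_0}^2\le2d$. By Tweedie's formula, $u_0(X_0)$ is a conditional mean of a draw from $P$, so Assumption~\ref{ass:M} holds with $M=3d$. Since $X_t/\sqrt{\ab_t}\sim P_{1/\ab_t}$, the field
\[
v(x,t):=x+\ab_t^{-1/2}\,\hat s_{1/\ab_t}(x/\sqrt{\ab_t})
\]
satisfies $\Err(v)\le hT\epsilon^2\le4\ell/d^2$. Each evaluation of $v$ costs one query.

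It remains to construct $f$. Fix $t$, and write $X_t=V+Z$, where $V/\sqrt{\ab_t}\sim P$ is independent of $Z$. Then $u_t(x)=x-\zeta(x)$ with $\zeta(x):=\E[Z\mid X_t=x]$, and $\nabla\zeta(x)=I_d-\operatorname{Cov}(V\mid X_t=x)$. Put $D:=d+\ell$ and
\[
\mathcal A:=\bigl\{x:\E[e^{\norm{x-V}^2/4}\mid X_t=x]\le e^D\bigr\}.
\]
Markov's inequality gives $\Pr(X_t\notin\mathcal A)\le e^{-\ell}$, and Jensen's inequality gives $\norm\zeta\le2\sqrt D$ on $\mathcal A$.

Let $x\in\mathcal A$ and $\norm{y-x}\le1$. The posterior of $V$ at $y$ is the posterior at $x$ reweighted by $e^{-\ip{y-x}{x-V}}$. By Jensen's inequality, the normalizing constant is at least $e^{-2\sqrt D}$. Using $\norm z\le\norm z^2/8+2$, we find
\[
\E[e^{\norm{x-V}^2/8}\mid X_t=y]\le e^{D+2+2\sqrt D}\le e^{5D}.
\]
Thus the posterior covariance at $y$ has trace at most $40D$, and $\nabla\zeta(y)$ has operator norm at most $40D$. For points of $\mathcal A$ at distance more than one, we use $\norm\zeta\le2\sqrt D$ instead. It follows that $\zeta$ is $40D$-Lipschitz on $\mathcal A$.

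Extend $\zeta|_{\mathcal A}$ to $\R^d$ by Kirszbraun's theorem, and project onto the ball of radius $2\sqrt D$. Call the result $\tilde\zeta$, and set $f(x,t):=x-\tilde\zeta(x)$. This map is $41D$-Lipschitz for the Euclidean norm, so $f\in\V_{\ell_1}(0,41dD)$. By the Cauchy--Schwarz inequality,
\[
\E\norm{f(X_t,t)-u_t(X_t)}^2\le2\,\E\bigl[(\norm Z^2+4D)\mathbf 1\{X_t\notin\mathcal A\}\bigr]\le CDe^{-\ell/2}.
\]
Since $T\le Cd\ell^3$ and $e^{-\ell}\le d^{-10}$, the guarantee \eqref{eq:samp} gives $\mathsf H^2\le C\ell\epsilon^2$. The cited theorem with $\eta=1/(C\ell)$ now forces at least $cd/\ell\ge c\sqrt\kappa/\ell$ expected evaluations.
\end{proof}

\end{document}
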